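# Linear Subgames Are the Only Obstruction to Mirror Descent in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the smooth monotone games in which ordinary mirror descent, run by uncoupled players with noisy bandit feedback, converges in the last iterate. The only obstruction is a *linear component*: a group of players who, near an equilibrium, play an exactly bilinear zero-sum game to which nobody else reacts. If the game has one, no choice of smooth regularizers guarantees convergence. If it has none, play converges almost surely to a Nash equilibrium once each player perturbs her regularizer at random, and one draw works for all such games. No optimism, anchoring or vanishing penalty is needed. When each cost is strictly convex in its player's own action, projected gradient descent with almost any learning rates suffices. At nondegenerate equilibria we obtain the asymptotic rate $\tilde O(t^{-1/2})$ in squared distance, without strong monotonicity. The convergence results extend to time-varying games that settle to a limit.

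## 1 Introduction

We consider players who repeat a monotone game (Rosen, 1965), observe only their own costs, and each run a standard single-agent learning rule. The usual rule is mirror descent, and its behavior is understood at two extremes. It converges in strictly monotone games (Mertikopoulos and Zhou, 2019; Bravo et al., 2018). It cycles in zero-sum games with linear costs and an interior equilibrium (Mertikopoulos et al., 2018). For the games in between, the usual response has been to change the algorithm.

Dong, Wang and Yu (2024) suggested that the dividing line is linearity. Their algorithm draws on the curvature of each player's own cost, and only linear costs receive separate treatment. Their analysis needs more than this curvature, however. Indeed, gradient dynamics can cycle in a monotone game in which every cost is strongly convex in its player's action (Example 3.1). This leaves a basic question:

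*In exactly which monotone games does unmodified mirror descent converge to a Nash equilibrium?*

We answer it for generic regularizers, on arbitrary compact convex action sets. Linearity is the dividing line after all, and every other cycle is a coincidence between the players' regularizers. Our results are as follows.

- In static monotone games:
  - Almost every choice of regularizers gives convergence in all games without a linear component (Theorem 5.1). No choice guarantees it in a game with one (Theorem 5.5). In a connected zero-sum network, one curved direction in one player's cost is enough.
  - If the costs are strictly convex in the players' own actions, independent random learning rates make projected gradient descent converge. Strict monotonicity is not needed.
  - Convergence is uniform over games with strongly convex own costs (Theorem 5.2). Its rate is $\tilde O(t^{-1/2})$ at nondegenerate equilibria (Theorem 5.3).
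  - A player can remove every linear component she belongs to by adding one private scalar to her action (Corollary 5.6).
- In time-varying games:
  - Convergence persists under a cumulative deviation $O(T^\alpha)$ from the limit game, for any $\alpha<1$ (Theorem 6.1).

## 2 Related Works

**Monotone games.** Bravo et al. (2018) proved almost sure convergence of bandit mirror descent in strictly monotone games. In strongly monotone games the squared distance decays as $\tilde O(t^{-1/2})$ (Drusvyatskiy et al., 2022; Ba et al., 2021), and this exponent is minimax optimal (Shamir, 2013). Other sufficient conditions for plain gradient dynamics include demipositivity (Bruck, 1975) and cocoercivity (Chandak et al., 2026).

Dong et al. (2024) assume that each $c_i-\kappa p$ is convex for a regularizer $p$. Their proof uses monotonicity of $F-\kappa\nabla p$, where $F$ is the game operator. Example 3.1 shows that this does not follow from their assumption.

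Modified dynamics avoid cycles through optimism and anchoring (Cai and Zheng, 2023), vanishing penalties (Tatarenko and Kamgarpour, 2020), or second-order terms (Gao and Pavel, 2021). In bilinear games, specially designed bandit algorithms reach a gap of $\tilde O(t^{-1/4})$ (Fiegel et al., 2026; Maiti et al., 2026).

**Limit sets.** The closest work concerns Euclidean flows. Dafermos and Slemrod (1973) showed that a contraction semigroup acts by affine isometries on its limit sets. Holding and Lestas (2017) showed that limit trajectories of convex-concave gradient flows solve an explicit linear ODE, which gives an exact test for oscillation in a fixed metric. Our Lemma A.1 is a counterpart for mirror descent, which is not a contraction.

Our main new step is to identify the cycles that survive a generic choice of geometry. The dimension counts are in the spirit of structural controllability (Lin, 1974) and generic observability (Aeyels, 1981). The maximal subspaces that arise are linear Dirac structures (Courant, 1990). The passage to continuous time follows the method of Benaïm (1999).

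**Time-varying games.** Duvocelle et al. (2023) proved convergence in games that settle to a strictly monotone limit. The bound of Dong et al. (2024) for converging games is informative when $\alpha<1/4$.

**Table 1.** Results for unmodified gradient and mirror dynamics.

| | Class of games | Feedback | Result |
|---|---|---|---|
| Bravo et al. (2018) | strictly monotone | bandit | convergence |
| Drusvyatskiy et al. (2022) | strongly monotone | bandit | $O(t^{-1/2})$ |
| Holding and Lestas (2017) | convex-concave | Euclidean flow | linear limit dynamics |
| Mertikopoulos et al. (2018) | zero-sum polymatrix, interior equilibrium | flow | recurrence |
| **Theorems 5.1, 5.5** | monotone | noisy bandit | generic convergence iff no linear component |
| **Theorem 5.3** | monotone, nondegenerate | noisy bandit | $\tilde O(t^{-1/2})$ asymptotically |

## 3 Preliminaries

Player $i\in\mathcal N=\{1,\dots,n\}$ chooses $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and pays $c_i(x)$. Put $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_id_i$.

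For $M\subseteq\mathcal N$, let $V_M\subseteq\mathbb R^d$ be the space of vectors supported on the players in $M$. Its dimension is $d_M$, and $v_M$ is the projection of $v$ onto it. We write $\Pi_U$ for orthogonal projection onto $U$. The normal cone $N(x)$ of $\mathcal X$ is the product of the players' normal cones.

Every game in this paper satisfies the following.

**Assumption 3.1.** Each $c_i$ is continuous, and differentiable in $x_i$. The operator $F=(\nabla_ic_i)_{i\in\mathcal N}$ is Lipschitz, and $\langle F(x)-F(x'),x-x'\rangle\ge0$ on $\mathcal X$.

Each $c_i$ is then convex in $x_i$. The Nash equilibria are the points with $-F(x)\in N(x)$, and they form a nonempty convex set. We put $\mathrm{Gap}(x)=\max_{z\in\mathcal X}\langle F(x),x-z\rangle$.

**Definition 3.1 (Linear component).** A set $M$ of players is a *linear component* at an equilibrium $x^*$ if there are

- subspaces $U_i\subseteq\mathbb R^{d_i}$ for $i\in M$,
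- linear maps $S_{ij}:U_j\to U_i$, not all zero, with $S_{ij}=-S_{ji}^\top$ and $S_{ii}=0$,
- a number $r>0$,

with the following properties. For every $u\in\prod_{i\in M}U_i\subseteq V_M$ with $\|u\|\le r$, the point $x=x^*+u$ lies in $\mathcal X$, and:

(L1) $c_i(x)-c_i(x_i^*,x_{-i})=\sum_{j\in M}\langle u_i,S_{ij}u_j\rangle$ for $i\in M$.

(L2) $x_j^*$ is a best response to $x_{-j}$ for $j\notin M$.

(L3) $c_i(z,x^*_{-i})-c_i(x^*)\ge r\operatorname{dist}(z-x_i^*,U_i)$ for $i\in M$ and $z\in\mathcal X_i$.

Thus the members play a zero-sum polymatrix game, the others ignore it, and leaving it is costly to first order. At an interior equilibrium, (L3) says that $U_i=\mathbb R^{d_i}$. A linear component contains at least two players whose costs are constant along a segment of their own actions.

### 3.1 Examples

**Example 3.1 (Rock-paper-scissors with conformity).** Let both action sets be an equilateral triangle centered at $0\in\mathbb R^2$, and let $R$ be rotation by $\pi/2$. Put
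$$c_1=\langle x_1,Rx_2\rangle+\tfrac12\|x_1-x_2\|^2,\qquad c_2=\langle x_2,Rx_1\rangle+\tfrac12\|x_1-x_2\|^2 .$$
Here $F$ is linear and $\langle F(x),x\rangle=\|x_1-x_2\|^2$, so the game is monotone. Each $c_i-\frac12\|x_i\|^2$ is convex in $x_i$, so there is no linear component.

Yet $F(x)-\kappa x$ is not monotone for any $\kappa>0$. The flow $\dot x=-F(x)$ has the periodic orbits $x_1=x_2$, $\dot x_1=-Rx_1$. Some genericity is therefore needed.

**Example 3.2 (One curved player).** Let $c_i=\sum_{j\ne i}\langle x_i,A_{ij}x_j\rangle$ with $A_{ij}=-A_{ji}^\top$. Suppose that $n\ge2$, that $0$ is interior to $\mathcal X$, and that the interaction graph is connected. Then $\mathcal N$ is a linear component.

Now add $\langle b,x_1\rangle^4$ to $c_1$, for any $b\ne0$. No linear component remains. By Lemmas G.3 and G.4, any such component would also occur at an interior equilibrium. There (L1) excludes player 1, and (L2) forbids edges leaving $M$, which contradicts connectivity.

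### 3.2 Bandit Feedback and Uncoupled Dynamics

In round $t$ the players choose $\hat x^t$, and player $i$ sees only $\tilde c_i^t=c_i(\hat x^t)+\epsilon_i^t$. The noise is uniformly bounded, and has mean zero given the past and $\hat x^t$. The players share a step-size schedule but do not communicate.

## 4 Algorithm

We use the bandit mirror descent of Bravo et al. (2018). Only the choice of regularizer is new.

**Regularizers.** A *regularizer* $h_i$ is a $C^\infty$ function on a neighborhood of $\mathcal X_i$ with $\nabla^2h_i\succeq\mu I$ on $\mathcal X_i$, for some $\mu>0$. Put $h=\sum_ih_i$ and $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Each player draws $h_i$ once, independently of the others. We study three designs.

**(R1) A perturbed regularizer.** Fix any regularizer $h_i^0$. Fix vectors $a_{i1},\dots,a_{i,2d_i-1}\in\mathbb R^{d_i}$, any $d_i$ of which are linearly independent. Put
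$$h_i(x_i)=h_i^0(x_i)+\sum_{l=1}^{2d_i-1}\sum_{k=0}^{k_{\max}}\theta_{ilk}\frac{\langle a_{il},x_i\rangle^k}{k!},\qquad 2d^2+2\le k_{\max}\le\infty .$$
The $\theta_{ilk}$ are independent and uniform on an interval around $0$, small enough to preserve strong convexity. Taking $k_{\max}=\infty$ requires no knowledge of the other players.

**(R2) A random preconditioner.** Put $h_i=\frac12x_i^\top Q_ix_i$, where $Q_i$ has a density on the positive definite matrices.

**(R3) A random learning rate.** Put $h_i=\frac12\lambda_i\|x_i\|^2$, where $\lambda_i>0$ has a density. This gives projected gradient descent with step $\eta_t/\lambda_i$.

**Gradient estimator.** Player $i$ fixes a ball in $\mathcal X_i$ with center $o_i$ and radius $r_i$, and uses the one-point estimator of Flaxman et al. (2005). For $\beta\in(3/4,1]$ and $t_0\ge3$, put
$$\eta_t=\frac{\log(t+t_0)}{(t+t_0)^\beta},\qquad\delta_t=(t+t_0)^{-1/4}.$$

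> **Algorithm 1 (player $i$).** Start from any $x_i^1\in\mathcal X_i$. For $t=1,2,\dots$:
> 1. Draw $\sigma_i^t$ uniformly from the unit sphere, and play $\hat x_i^t=(1-\delta_t)x_i^t+\delta_t(o_i+r_i\sigma_i^t)$.
> 2. Observe $\tilde c_i^t$, and set $\hat g_i^t=\dfrac{d_i}{r_i\delta_t}\tilde c_i^t\sigma_i^t$.
> 3. Set $x_i^{t+1}=\arg\min_{z\in\mathcal X_i}\{\eta_t\langle\hat g_i^t,z\rangle+D_{h_i}(z,x_i^t)\}$.

## 5 No-regret Convergence to Nash Equilibrium

We say that $h$ *solves* a game if $\hat x^t$ converges almost surely to a Nash equilibrium, for every $x^1$, $\beta$, $t_0$ and admissible noise.

### 5.1 Games Without a Linear Component

**Theorem 5.1.**

(a) Almost every draw from (R1) simultaneously solves all games on $\mathcal X$ that have no linear component.

(b) Each game without a linear component is solved by almost every draw from (R2).

(c) Suppose that $c_i$ is strictly convex in $x_i$ for all players but at most one. Then almost every draw from (R3) solves the game.

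In part (a), the game may be chosen by an adversary who knows the regularizers. Equilibria may be non-unique and may lie on the boundary.

The proof is in Appendix A, and we describe its ideas here. Let
$$\Gamma=\{(x,w):x\in\mathcal X,\ w-F(x)\in N(x)\}.$$
This set is closed and monotone, and $x$ is an equilibrium exactly when $(x,0)\in\Gamma$. Minty's lemma states that, for $x\in\mathcal X$,
$$(x,w)\in\Gamma\iff\langle w-F(z),x-z\rangle\ge0\ \text{ for all }z\in\mathcal X.\tag{1}$$

**Definition 5.1.** A *flat* at $x^*$ is a subspace $L\subseteq\mathbb R^d\times\mathbb R^d$ such that $\langle u,q\rangle=0$ for all $(u,q)\in L$, and $(x^*,0)+\ell\in\Gamma$ for all sufficiently small $\ell\in L$.

A *resonance* is a nonconstant Lipschitz curve $\gamma:\mathbb R\to\mathcal X$ such that, for some flat $L$ at some $x^*$,
$$(\gamma(t)-x^*,w(t))\in L\ \text{ for almost every }t,\qquad\text{where }w=-\tfrac{d}{dt}\nabla h(\gamma).$$

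First, the algorithm converges unless there is a resonance. The reason is that a stationary regime of mirror descent dissipates no energy, and monotonicity then forces it into a flat.

Second, suppose the players in $M$ move along a resonance. For generic $h$, the pair $(\gamma,w)$ spans at least $d_M$ dimensions. Informally, a curve in $V_M$ has $d_M$ degrees of freedom and cannot obey $d_M+1$ linear relations.

Third, a flat in $V_M\times V_M$ has dimension at most $d_M$. If equality holds and the players move, the flat is a linear component.

**Uniform convergence.** Since part (a) covers all games at once, it yields a bound independent of the game.

**Theorem 5.2.** Fix $\beta,t_0$ and $\kappa,C_0>0$. Consider all games on $\mathcal X$ in which each $c_i$ is $\kappa$-strongly convex in $x_i$, and in which the costs, the noise, $\|F\|$ and the Lipschitz constant of $F$ are bounded by $C_0$. For almost every draw from (R1), $\mathbb E\,\mathrm{Gap}(\hat x^t)\to0$ uniformly over these games and over $x^1$.

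**Convergence rate.** Suppose $F$ is differentiable at an interior equilibrium $x^*$, with Jacobian $J=(J_{ij})$. Join players $i$ and $j$ by an edge if $J_{ij}\ne0$ or $J_{ji}\ne0$.

**Theorem 5.3.** Suppose that $J$ is invertible and that one of the following holds.

(i) The players use (R2), and every connected component contains a player with $J_{ii}\ne0$.

(ii) The players use (R3), and $J_{ii}\succ0$ for all players but at most one.

Then, for almost every draw and every $x^1$, almost surely
$$\|\hat x^t-x^*\|^2=O\big(t^{1/2-\beta}\log^2t\big).$$

At $\beta=1$ this is the exponent of strongly monotone games, although $J+J^\top$ may have rank one. The implied constant depends on the game, the draw and the run.

### 5.2 Individual Low Regret

The usual regret guarantee holds for every regularizer.

**Proposition 5.4.** Suppose player $i$ runs Algorithm 1, and the others choose $\hat x_{-i}^t$ arbitrarily without seeing $\sigma_i^t$. Then for every $z\in\mathcal X_i$,
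$$\mathbb E\sum_{t\le T}\big(c_i(\hat x^t)-c_i(z,\hat x^t_{-i})\big)=O(T^\beta/\log T).$$

### 5.3 Special Case: Linear Components

**Theorem 5.5.** Suppose the game has a linear component. For every $h$, $\beta$ and $\varepsilon>0$, there are $x^1$ and $t_0$ such that, with probability at least $1-\varepsilon$, no limit point of $(\hat x^t)$ is an equilibrium.

Together, Theorems 5.1 and 5.5 show that three statements are equivalent:

- the game has no linear component;
- some choice of regularizers solves it;
- almost every draw from (R1), or from (R2), solves it.

This suggests a remedy for linear games. Call player $i$ *damped* if she appends a private coordinate $s_i\in[-1,1]$ to her action and adds $s_i^2/2$ to the cost she observes. The enlarged game is monotone. Its equilibria are the original ones, with $s_i=0$.

**Corollary 5.6.** If every linear component contains a damped player, then Theorem 5.1(a) and (b) apply to the enlarged game. In particular, they apply to every monotone game once all players but one are damped.

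The penalty is never reduced over time, and the new coordinate affects play only through the regularizer. In a connected zero-sum polymatrix game whose equilibrium is unique and interior, one damped player already gives the rate of Theorem 5.3(i).

## 6 Application to Time-varying Games

Suppose the costs in round $t$ are $c_i^t$. They are fixed in advance, uniformly bounded, continuous, and continuously differentiable in $x_i$. Their operators $F^t$ need not be monotone. Let $\Delta_t=\sup_x\|F^t(x)-F(x)\|$, where $F$ belongs to a game satisfying Assumption 3.1.

**Theorem 6.1.** If $\sum_{t\le T}\Delta_t=O(T^\alpha)$ with $\alpha<\beta$, then the conclusions of Theorem 5.1 hold, with convergence to an equilibrium of the limit game.

## 7 Conclusion

Generic mirror descent converges in a monotone game exactly when the game has no linear component. Two questions remain open. Our regularizers are smooth up to the boundary, so entropies and barriers are not covered. The uniform rate in Theorem 5.2 comes from compactness and is not explicit.

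## Appendix A. Proof of Theorem 5.1

The appendices use the notation and lemmas of Appendix G, which can be read first.

### A.1 Without a resonance, the algorithm converges

A *path* is a continuous map $\gamma:\mathbb R\to\mathcal X$ such that, for all $z\in\mathcal X$ and $s\le t$,
$$D_h(z,\gamma(t))-D_h(z,\gamma(s))\le-\int_s^t\langle F(z),\gamma(\tau)-z\rangle\,d\tau.\tag{2}$$
Take $z=\gamma(s)$, and put $m=\max_{[s,t]}\|\gamma-\gamma(s)\|$. Then (2) gives $\frac\mu2m^2\le m(t-s)\max\|F\|$. So all paths are Lipschitz, with a common constant.

Put $w=-\frac d{dt}\nabla h(\gamma)$. Wherever $\gamma$ is differentiable,
$$\tfrac d{dt}D_h(z,\gamma)=-\langle w,\gamma-z\rangle.\tag{3}$$
By (1) and (2), $(\gamma,w)\in\Gamma$ at these times. In particular, a constant path is an equilibrium.

**Lemma A.1.** If there is no resonance, then every path is constant.

*Proof.* Let $\gamma_0$ be a path, and let $\Omega$ be its set of limit points as $t\to-\infty$. The paths with values in $\Omega$ form a compact, shift-invariant set under locally uniform convergence. This set is nonempty, since it contains the limits of backward shifts of $\gamma_0$. By the Krylov–Bogolyubov theorem, it carries a probability measure invariant under the unit shift.

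Draw $\gamma$ from this measure and $\tau$ uniformly from $[0,1]$, and put $(x,w)=(\gamma(\tau),w(\tau))$. The law of this pair has compact support $\Sigma\subseteq\Gamma$. Invariance gives $\mathbb Ew=0$. With (3), it also gives $\mathbb E\langle w,x\rangle=0$. Hence, for an independent copy $(x',w')$,
$$\mathbb E\langle w-w',x-x'\rangle=2\,\mathbb E\langle w,x\rangle-2\langle\mathbb Ew,\mathbb Ex\rangle=0 .$$
The integrand is continuous and nonnegative, so it vanishes on $\Sigma\times\Sigma$.

By polarization, $\langle u,q\rangle=0$ on $L=\operatorname{span}(\Sigma-\Sigma)$. By Lemma G.1, $\operatorname{conv}\Sigma\subseteq\Gamma$. The mean $(\bar x,0)$ lies in the relative interior of $\operatorname{conv}\Sigma$. Otherwise a supporting affine function would vanish almost surely without vanishing on $\Sigma$. Thus $L$ is a flat at $\bar x$.

Almost every $\gamma$ satisfies $(\gamma(t)-\bar x,w(t))\in L$ for almost every $t$. Since there is no resonance, such a $\gamma$ is constant. So $\Omega$ contains an equilibrium $x^*$.

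By (3) and monotonicity, $D_h(x^*,\gamma_0(t))$ is nonincreasing. It tends to $0$ along a sequence $t\to-\infty$. Therefore $\gamma_0\equiv x^*$. ∎

**Lemma A.2.** If there is no resonance, then $h$ solves the game.

*Proof.* Work on the almost sure event that $\mathrm{Err}_s\to0$. Put $\tau_t=\sum_{s<t}\eta_s$, which tends to infinity, and let $X(\tau)=x^{t+1}$ on $(\tau_t,\tau_{t+1}]$. Lemma G.5 and (1) give, for $s\le t$ and all $z\in\mathcal X$,
$$D_h(z,x^t)-D_h(z,x^s)\le-\int_{\tau_s}^{\tau_t}\langle F(z),X(\tau)-z\rangle\,d\tau+\mathrm{Err}_s.\tag{4}$$
With $z=x^s$, this yields $\|x^t-x^s\|^2\le C(\tau_t-\tau_s+\mathrm{Err}_s)$. So the shifts $X(\tau_t+\cdot)$ are asymptotically equicontinuous.

Suppose $x^{t_k}\to x^*$. Along a subsequence, the shifts $X(\tau_{t_k}+\cdot)$ converge locally uniformly to a continuous $\gamma$ with $\gamma(0)=x^*$. By (4), $\gamma$ is a path. So $x^*$ is an equilibrium by Lemma A.1.

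Consequently $\langle w^t,x^{t+1}-x^*\rangle\ge0$ for all $t$. Lemma G.5 then gives
$$D_h(x^*,x^t)\le D_h(x^*,x^{t_k})+\mathrm{Err}_{t_k}\qquad(t\ge t_k).$$
Hence $x^t\to x^*$. Finally, $\|\hat x^t-x^t\|\le C\delta_t\to0$. ∎

It remains to exclude resonances. With $U$ and $S$ as in Lemma G.2, a resonance stays in $x^*+U$ and solves
$$\Pi_U\nabla^2h(\gamma)\dot\gamma=-S(\gamma-x^*).\tag{5}$$
The map $\Pi_U\nabla^2h(\gamma)$ is invertible on $U$, so this is a smooth ODE. Thus $\gamma$ is $C^\infty$, and $(\gamma(t)-x^*,w(t))\in L$ for every $t$.

### A.2 Part (a)

The next lemma does not involve the game. Put $K=2d^2+1$.

**Lemma A.3.** Almost every draw from (R1) has the following property. Let $M\ne\emptyset$, and let $\gamma$ be a smooth curve in $\prod_{i\in M}\mathcal X_i$ with $\dot\gamma_i(0)\ne0$ for all $i\in M$. Put $w_i=-\frac d{dt}\nabla h_i(\gamma_i)$. Then the vectors $(\gamma^{(k)}(0),w^{(k)}(0))$, $1\le k\le K$, span a space of dimension at least $d_M$.

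*Proof.* Fix $M$ and put $m=d_M$. Condition on all coefficients except those of degree at most $K+1$ that belong to players in $M$. Collect these remaining coefficients in $\theta\in\mathbb R^P$.

If the property fails, the $K$ vectors can be written as $(u_k,q_k)=Gb_k$, with $G\in\mathbb R^{2m\times(m-1)}$ and $b_k\in\mathbb R^{m-1}$. Consider all tuples $\pi=(x,G,b_1,\dots,b_K)$ such that $x$ lies in the open domain of the regularizers and every player's block of $u_1$ is nonzero. They form an open set of dimension $m+(2m+K)(m-1)$.

Put $\gamma_\pi(t)=x+\sum_{k\le K}u_kt^k/k!$ and
$$\Phi_k(\pi,\theta)=q_{k-1}+\frac{d^k}{dt^k}\Big|_{t=0}\big(\nabla h_i(\gamma_{\pi,i}(t))\big)_{i\in M},\qquad2\le k\le K .$$
Failure at $\theta$ implies that $\Phi(\pi,\theta)=0$ for some $\pi$. The map $\Phi$ is smooth and affine in $\theta$. We claim that its linear part in $\theta$ is onto $\mathbb R^{(K-1)m}$.

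Fix $i$ and $k$, and choose $l$ with $\langle a_{il},u_{1,i}\rangle\ne0$. Adding $\langle a_{il},\cdot-x_i\rangle^{k+1}$ to $h_i$ is a change of $\theta$. It changes $\nabla h_i(\gamma_{\pi,i}(t))$ by
$$(k+1)\langle a_{il},u_{1,i}\rangle^k\,t^k\,a_{il}+O(t^{k+1}).$$
So it leaves $\Phi_j$ unchanged for $j<k$, and it moves $\Phi_k$ by a nonzero multiple of $a_{il}$ in block $i$. At most $d_i-1$ of the $a_{il}$ are orthogonal to $u_{1,i}$, and the others span $\mathbb R^{d_i}$. The claim follows by triangularity.

Therefore $\Phi^{-1}(0)$ is empty or a manifold of dimension
$$P+m+(2m+K)(m-1)-(K-1)m=P+2m^2-K<P .$$
Its projection to $\mathbb R^P$ is a null set. Fubini's theorem and a union over $M$ finish the proof. ∎

Fix such a draw and a game without a linear component. Suppose $\gamma$ is a resonance, with flat $L$. Choose a time $t$ at which $M=\{i:\dot\gamma_i(t)\ne0\}$ has maximal size. Near $t$ the players in $M$ keep moving, so by maximality all others are at rest.

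Hence all derivatives of $(\gamma,w)$ at $t$ of positive order lie in the flat $L_M=L\cap(V_M\times V_M)$. By Lemma A.3, $\dim L_M\ge d_M$.

There is no linear component, so Lemma G.3 gives $L_M=U\times(V_M\cap U^\perp)$ for some subspace $U$. Since $(\dot\gamma(t),\dot w(t))\in L_M$, it follows that $(\dot\gamma(t),0)\in L$.

Apply (7) to this vector and $(\gamma(t)-x^*,w(t))$. We obtain
$$0=\langle\dot\gamma(t),w(t)\rangle=-\langle\dot\gamma(t),\nabla^2h(\gamma(t))\dot\gamma(t)\rangle<0,$$
a contradiction. Lemma A.2 proves (a).

### A.3 Parts (b) and (c)

Here $h(x)=\frac12x^\top Qx$ with $Q$ block diagonal. Let $L^*$ be the largest flat (Lemma G.4). A superscript $\mathbb C$ denotes complexification. Call $Q$ *bad* if
$$(v,\zeta Qv)\in(L^*)^{\mathbb C}\quad\text{for some }v\in\mathbb C^d\setminus\{0\}\text{ and }\zeta\in\mathbb C\setminus\{0\}.\tag{6}$$

A resonance makes $Q$ bad. Indeed, (5) is now linear, with a generator that is skew-adjoint for $\langle\cdot,Q\,\cdot\rangle$. So $\gamma(t)-x^*=\sum_ke^{\mathrm i\nu_kt}v_k$ with distinct real $\nu_k$, and some term has $\nu_k\ne0$ and $v_k\ne0$. By linear independence of the exponentials, $(v_k,-\mathrm i\nu_kQv_k)\in(L^*)^{\mathbb C}$.

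Parts (b) and (c) therefore follow from Lemma A.2 and the next lemma.

**Lemma A.4.** Under the hypotheses of Theorem 5.1(b) or (c), almost every draw is not bad.

*Proof for (b).* Fix the set $M$ of players with $v_i\ne0$ in (6). Then $(v,\zeta Qv)\in L_M^{\mathbb C}$, where $L_M=L^*\cap(V_M\times V_M)$.

If $\dim L_M\ge d_M$, Lemma G.3 gives $L_M=U\times(V_M\cap U^\perp)$. Then $\bar v^\top Qv=0$, which is impossible. So $\dim L_M\le d_M-1$.

Let $\mathcal Q$ be the space of complex symmetric block-diagonal matrices. Consider the triples $([v:q],\zeta,Q)$ in which

- $[v:q]$ lies in the projective space of $L_M^{\mathbb C}$, with $v_i\ne0$ for all $i\in M$;
- $\zeta\ne0$, $Q\in\mathcal Q$, and $\zeta Qv=q$.

For $v_i\ne0$, the map $Q_i\mapsto Q_iv_i$ is onto $\mathbb C^{d_i}$. So the last equation imposes $d_M$ independent affine conditions on $Q$. The triples thus form a variety of dimension at most
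$$(d_M-2)+1+(\dim\mathcal Q-d_M)=\dim\mathcal Q-1 .$$
Its projection to $\mathcal Q$ lies in the zero set of a nonzero polynomial. The real points of that set are null. Take the union over $M$.

*Proof for (c).* Let player $n$ be the possible exception, and take $U,\hat U,B$ from Lemma G.2 for $L^*$. For $z\in\mathbb C^n$, let $z\cdot v=(z_iv_i)_i$. Define
$$Z=\{z\in\mathbb C^n:Bv=z\cdot v\text{ for some nonzero }v\in U^{\mathbb C}\}.$$
This set is algebraic, being defined by the vanishing of minors. If $\lambda$ is bad, then $\zeta\lambda\in Z$ for some $\zeta\ne0$, because $Qv=\lambda\cdot v\in\hat U^{\mathbb C}$.

We claim that the only irreducible hypersurface that $Z$ can contain is $\{z_n=0\}$. Let $\{f=0\}\subseteq Z$ with $f$ irreducible, and suppose $f$ involves $z_i$. Choose the other variables large, with the leading coefficient of $f$ in $z_i$ nonzero, and solve for $z_i$. This gives points of $\{f=0\}$ along which $|z_j|\to\infty$ for all $j\ne i$.

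The corresponding unit vectors satisfy $|z_j|\,\|v_j\|\le\|B\|$. So a subsequence converges to a unit vector $v\in(U\cap V_{\{i\}})^{\mathbb C}$. By Lemma G.2(ii), $c_i$ is constant along a segment of player $i$'s actions. Hence $i=n$.

Thus $f$ is a multiple of $z_n-z_0$ for some $z_0\in\mathbb C$. Passing to the limit gives $z_0=\bar v^\top Bv$, which is zero by Lemma G.2(ii). This proves the claim.

It follows that every component of $Z$ other than $\{z_n=0\}$ has dimension at most $n-2$. The cone over these components has dimension at most $n-1$. It contains all bad $\lambda$, since $\zeta\lambda_n\ne0$, and its real points are null. ∎

## Appendix B. Proof of Theorem 5.2

Fix a draw as in Lemma A.3, and suppose the conclusion fails. The gap functions are uniformly bounded and uniformly Lipschitz. So there are $\varepsilon>0$, times $t_k\to\infty$, and games $F_k$ in the class, with runs satisfying
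$$\Pr\big(\mathrm{Gap}_k(x^{t_k})\ge\varepsilon\big)\ge\varepsilon .$$
Put $s_k=\lfloor t_k/2\rfloor$. The constants in Lemma G.5 are uniform over the class. By Markov's inequality, we can choose an outcome of each run on which $\mathrm{Gap}_k(x^{t_k})\ge\varepsilon$, in such a way that $\mathrm{Err}_{s_k}\to0$.

Along a subsequence, $F_k\to F$ uniformly. The normalized costs $c_i^k(x)-c_i^k(o_i,x_{-i})$ are integrals of $F_k$ along segments, so they converge too. The limit is a monotone game with $\kappa$-strongly convex own costs. It has no linear component, and hence no resonance by Section A.2.

Since $\tau_{t_k}-\tau_{s_k}\to\infty$, inequality (4) lets us extract a locally uniform limit of the runs shifted by $\tau_{t_k}$, as in Lemma A.2. This limit is a path of the limit game with $\mathrm{Gap}(\gamma(0))\ge\varepsilon$. That contradicts Lemma A.1. ∎

## Appendix C. Proof of Theorem 5.3

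The matrix $H=(J+J^\top)/2$ is positive semidefinite, and the blocks $J_{ii}$ are symmetric. So $x\mapsto J(x-x^*)$ is the operator of a monotone game, which we call the linearized game. In both games $x^*$ is an isolated equilibrium. By convexity of the equilibrium set, it is the only one.

Under (i), the linearized game has no linear component. For suppose $M$ were one. Then $J_{ii}=0$ for $i\in M$, and $J_{ji}=0$ for $i\in M$, $j\notin M$. Since $H\succeq0$ and $H_{ii}=0$, we also get $J_{ij}=-J_{ji}^\top=0$ for these pairs. So $M$ is a union of connected components with zero diagonal blocks, contrary to (i).

Under (ii), the linearized game satisfies the hypothesis of Theorem 5.1(c). In either case, Lemma A.4 shows that almost every $Q$ is not bad for the linearized game. Fix such a $Q$.

**Global convergence.** In a flat of the original game, small elements satisfy $q=F(x^*+u)$. Differentiating gives $q=Ju$, so this is also a flat of the linearized game. By Section A.3 there is no resonance, and so $x^t\to x^*$ almost surely.

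**Linear stability.** Suppose $Jv=\zeta Qv$ with $v\ne0$. Then $\zeta\ne0$, and $(\operatorname{Re}\zeta)\,\bar v^\top Qv=\bar v^\top Hv\ge0$. If $\operatorname{Re}\zeta=0$, then $Hv=0$. In that case $(v,\zeta Qv)$ lies in the complexification of the flat $\{(u,Ju):Hu=0\}$, so $Q$ is bad.

Hence all eigenvalues of $A=Q^{-1}J$ have positive real part. By Lyapunov's theorem, there are an inner-product norm $|\cdot|$ and $c>0$ with $|I-\eta A|\le1-2c\eta$ for small $\eta>0$.

**Rate.** We use one elementary fact. Suppose $f_t>0$, $f_{t+1}\ge(1-O(1/t))f_t$, and eventually
$$a_{t+1}\le(1-c\eta_t)a_t+C\eta_tf_t .$$
Then $a_t\le C'f_t$ for some $C'$ and all large $t$. Indeed, $t\eta_t\to\infty$ gives $f_{t+1}\ge(1-c\eta_t/2)f_t$ eventually, so the bound propagates whenever $C'\ge2C/c$.

Put $v^t=x^t-x^*$. Eventually the iterates are interior, and
$$v^{t+1}=(I-\eta_tA)v^t-\eta_tQ^{-1}\xi^t+\eta_t\big(o(|v^t|)+O(\delta_t)\big).$$
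Define $\chi^{t+1}=(I-\eta_tA)\chi^t-\eta_tQ^{-1}\xi^t$, starting from $0$ at a large deterministic time. Then $\chi^t$ is a deterministically weighted sum of bounded martingale differences.

Let $a_t$ be the sum of the squared bounds on its terms. It satisfies $a_{t+1}\le(1-c\eta_t)a_t+C\eta_t^2/\delta_t^2$, so $a_t=O(\eta_t/\delta_t^2)$. Azuma's inequality and the Borel–Cantelli lemma give $|\chi^t|=O(f_t)$ almost surely, where $f_t=t^{1/4-\beta/2}\log t$.

Since $\delta_t=O(f_t)$, eventually
$$|v^{t+1}-\chi^{t+1}|\le(1-c\eta_t)|v^t-\chi^t|+O(\eta_tf_t).$$
Therefore $|v^t|=O(f_t)$, and $\|\hat x^t-x^*\|=O(f_t)$. ∎

## Appendix D. Proof of Proposition 5.4

The three-point identity and the step bound of Lemma G.5, applied to player $i$, give
$$\eta_t\langle\hat g_i^t,x_i^t-z\rangle\le D_{h_i}(z,x_i^t)-D_{h_i}(z,x_i^{t+1})+C\eta_t^2/\delta_t^2 .$$
Given the past and $\hat x^t_{-i}$, the mean of $\hat g_i^t$ is $F_i(x_i^t,\hat x_{-i}^t)+O(\delta_t)$. By convexity, the regret in round $t$ is at most $\langle F_i(x_i^t,\hat x^t_{-i}),x_i^t-z\rangle+C\delta_t$.

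Divide by $\eta_t$ and sum, using that $\eta_t$ decreases and $D_{h_i}$ is bounded. The expected regret is at most
$$C/\eta_T+C\sum_{t\le T}(\eta_t/\delta_t^2+\delta_t)=O(T^\beta/\log T),$$
because $\beta>3/4$. ∎

## Appendix E. Proof of Theorem 5.5

Let $L$ be the flat (8) of the linear component, so that $S\ne0$. Choose $r>0$ such that $(x^*,0)+\ell\in\Gamma$ for $\ell\in L$ with $\|\ell\|\le r$, and $x^*+u\in\mathcal X$ for $u\in U$ with $\|u\|\le r$. Below, $C$ depends neither on $t_0$ nor on the small number $\rho$.

**Distance to the flat.** Take $(x,w)\in\Gamma$, and put $v=x-x^*$ and $\phi=\langle w,v\rangle\ge0$. Monotonicity against the points $(x^*,0)\pm\ell$ with $\|\ell\|=r$ gives
$$|\langle w,u\rangle+\langle q,v\rangle|\le\frac\phi r\|(u,q)\|\qquad\text{for all }(u,q)\in L.\tag{E1}$$
Let $\Pi_0$ be the projection onto $\ker S\subseteq U$. Taking $u=0$, and then $q=0$, yields
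$$\operatorname{dist}(v_M,U)\le\phi/r,\qquad\|\Pi_0w\|\le\phi/r.\tag{E2}$$

**The energy of the component.** Define
$$\Psi(y)=\max_{u\in U,\ \|u\|\le r}\big\{\langle y,u\rangle-h(x^*+u)+h(x^*)\big\}.$$
This function is convex and depends only on $y_M$. Its gradient is the maximizer $u(y)$, which is $1/\mu$-Lipschitz. For $u\in U$ with $\|u\|\le r$,
$$u(\nabla h(x^*+u))=u,\qquad\Psi(\nabla h(x^*+u))=D_h(x^*,x^*+u).$$
Since $h$ is a sum over players, it follows for $\|v\|\le r$ that
$$\|u(\nabla h(x))-v_M\|\le C\operatorname{dist}(v_M,U).\tag{E3}$$

**The initial point.** Put $y^*=\nabla h(x^*)$, and pick a small nonzero $b\in\operatorname{range}S$. Let $x^1=x^*+u(y^*+b)$ and $\rho=\|x^1-x^*\|$. The first-order condition gives $\Pi_U(y^1-y^*)=b$. Thus $0<\rho\le\|b\|/\mu$ and $\Pi_0(y^1-y^*)=0$. Also $\Psi(y^1)\ge\mu\rho^2/2$.

Put $u^t=u(y^t)$, $v^t=x^t-x^*$ and $\phi_t=\langle w^t,v^{t+1}\rangle$. By Lemma G.5, for large $t_0$ the following quantities are all at most $\rho^3$ with probability at least $1-\varepsilon$:
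$$\mathrm{Err}_1,\qquad\sup_t\Big|\sum_{s\le t}\eta_s\langle e^s,u^s\rangle\Big|,\qquad\sup_t\Big\|\sum_{s\le t}\eta_se^s\Big\|,\qquad\sum_s\eta_s^2/\delta_s^2 .$$
We work on this event.

**The energy persists.** Lemma G.5(iii) gives $D_h(x^*,x^t)+\sum_{s<t}\eta_s\phi_s\le C\rho^2$. In particular, $\|v^t\|,\|u^t\|\le C\rho$.

Apply (E1) to $(u^t,Su^t)$, and use $\langle Su^t,u^t\rangle=0$, (E2), (E3) and the step bound. This gives
$$|\langle w^t,u^t\rangle|\le C\rho\phi_t+|\langle Su^t,v_M^{t+1}-u^t\rangle|\le C\rho(\phi_t+\eta_t/\delta_t).$$
By convexity, $\Psi(y^{t+1})\ge\Psi(y^t)-\eta_t\langle w^t+e^t,u^t\rangle$. Sum this inequality, and separately sum the second bound in (E2). For all $t$, we obtain
$$\Psi(y^t)\ge\tfrac\mu2\rho^2-C\rho^3,\qquad\|\Pi_0(y^t-y^*)\|\le C\rho^2.\tag{E4}$$

**Conclusion.** Suppose an equilibrium $\bar x$ is a limit point of $(\hat x^t)$, and hence of $(x^t)$. Put $k=(\bar x-x^*)_M$. By (E1) with $w=0$, the vector $k$ is orthogonal to $V_M\cap U^\perp$ and to $\operatorname{range}S$. So $k\in\ker S$.

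By (E4),
$$\mu\|k\|^2\le\langle\nabla h(\bar x)-y^*,k\rangle\le C\rho^2\|k\| .$$
Hence $\|k\|\le C\rho^2$, and $\Psi(\nabla h(\bar x))=D_h(x^*,x^*+k)\le C\rho^4$. For small $\rho$ this contradicts the first bound in (E4). ∎

## Appendix F. Proofs of Corollary 5.6 and Theorem 6.1

**Corollary 5.6.** Let $M$ be a linear component of the enlarged game. Suppose $i\in M$ is damped, and let $e$ be the unit vector of her new coordinate. By (L3), $s^2/2\ge r|s|\operatorname{dist}(e,U_i)$ for small $s$, so $e\in U_i$. Then (L1) with $u=se$ gives $s^2/2=0$, which is false.

So $M$ has no damped player. It is then a linear component of the original game, contrary to the hypothesis. The last claim holds because $|M|\ge2$. ∎

**Theorem 6.1.** In Lemma G.5, the only change is that now $\|e^t-\xi^t\|\le C(\delta_t+\Delta_t)$. This adds $\sum_{t\ge s}\eta_t\Delta_t$ to $\omega_s$. The dyadic block $2^j\le t<2^{j+1}$ contributes $O(j\,2^{j(\alpha-\beta)})$ to this series, so it converges. Thus $\mathrm{Err}_s\to0$ almost surely, and Appendix A applies unchanged. ∎

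## Appendix G. Auxiliary Lemmas

**Lemma G.1.** Let $\Sigma\subseteq\Gamma$ satisfy $\langle w-w',x-x'\rangle=0$ for all $(x,w),(x',w')\in\Sigma$. Then $\operatorname{conv}\Sigma\subseteq\Gamma$.

*Proof.* Let $(\bar x,\bar w)=\sum_kp_k(x_k,w_k)$ be a convex combination. For $z\in\mathcal X$,
$$\langle\bar w-F(z),\bar x-z\rangle=\sum_kp_k\langle w_k-F(z),x_k-z\rangle-\tfrac12\sum_{k,l}p_kp_l\langle w_k-w_l,x_k-x_l\rangle\ge0 .$$
Now apply (1). ∎

By polarization, any two elements of a flat satisfy
$$\langle u,q'\rangle+\langle u',q\rangle=0.\tag{7}$$

**Lemma G.2.** Let $L$ be a flat at $x^*$, and let $U=\{u:(u,q)\in L\text{ for some }q\}$. Let $\hat U\supseteq U$ be the product of the projections of $U$ onto the players' spaces.

(i) There is a linear map $B:U\to\hat U$ with $Bu=\Pi_{\hat U}q$ for all $(u,q)\in L$. For small $u\in U$, $Bu=\Pi_{\hat U}F(x^*+u)$. The map $S=\Pi_UB$ is skew-symmetric.

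(ii) The function $u\mapsto c_i(x^*+u)$ is constant near $0$ on $U\cap V_{\{i\}}$. Moreover, $\langle Bu,u'\rangle=0$ for $u,u'\in U\cap V_{\{i\}}$.

*Proof.* For small $u,u'\in U$, both points $x^*+u\pm u'$ lie in $\mathcal X$. Hence $N(x^*+u)\perp U$. This cone is a product over players, so it is also orthogonal to $\hat U$.

Thus $\Pi_{\hat U}q=\Pi_{\hat U}F(x^*+u)$ for small $(u,q)\in L$. In particular, $\Pi_{\hat U}q$ is determined by $u$, which defines $B$. Skew-symmetry is (7).

For small $u\in U\cap V_{\{i\}}$ and $s\in[0,1]$, we have $\frac d{ds}c_i(x^*+su)=s\langle Bu,u\rangle=0$. This proves constancy. Differentiating this constant function in the direction $u'$ gives $\langle Bu,u'\rangle=0$. ∎

**Lemma G.3.** Every flat $L\subseteq V_M\times V_M$ with $\dim L\ge d_M$ has $U=\hat U$ and the form
$$L=\{(u,Su+m):u\in U,\ m\in V_M\cap U^\perp\}.\tag{8}$$
The set $M$ is a linear component at $x^*$ if and only if there is such a flat at $x^*$ with $S\ne0$.

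*Proof.* By Lemma G.2, $L_0=\{m:(0,m)\in L\}$ lies in $V_M\cap\hat U^\perp$. So
$$d_M\le\dim L=\dim U+\dim L_0\le\dim U+d_M-\dim\hat U\le d_M .$$
Equality holds throughout, which gives $U=\hat U=\prod_{i\in M}U_i$ and (8).

By convexity and differentiation along segments, (L3) is equivalent to
$$\langle F_i(x^*),z-x_i^*\rangle\ge r\operatorname{dist}(z-x_i^*,U_i)\qquad\text{for all }z\in\mathcal X_i.\tag{9}$$

Suppose (8) is a flat with $S\ne0$, and take $r$ small. We check the three conditions.

- Lemma G.2 gives $S_{ii}=0$ and $\Pi_UF(x^*+u)=Su$. Integrating in $u_i$ gives (L1).
- For $j\notin M$, the vector $-F_j(x^*+u)$ is normal to $\mathcal X_j$ at $x_j^*$. This is (L2).
- For $m_i\in U_i^\perp$ with $\|m_i\|\le r$, the vector $m_i-F_i(x^*)$ is normal to $\mathcal X_i$ at $x_i^*$. Maximizing over $m_i$ gives (9).

Conversely, given a linear component, define $L$ by (8). For small $u$ and $m$, we must show that $\nu=Su+m-F(x^*+u)$ lies in $N(x^*+u)$. The blocks $j\notin M$ are covered by (L2).

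For $i\in M$, differentiating (L1) shows that $\nu_i$ and $F_i(x^*)$ lie in $U_i^\perp$. By continuity, $\|\nu_i+F_i(x^*)\|\le r$. So (9) gives, for $z\in\mathcal X_i$,
$$\langle\nu_i,z-x_i^*-u_i\rangle=\langle\nu_i+F_i(x^*),z-x_i^*\rangle-\langle F_i(x^*),z-x_i^*\rangle\le0 .$$
Thus $\nu_i$ is normal, as required. ∎

**Lemma G.4.** If $L$ and $L'$ are flats at $x$ and $x'$, then $L+L'$ is a flat at $(x+x')/2$. Consequently, some flat $L^*$ contains every flat.

*Proof.* For small $(u,q)\in L$ and $(u',q')\in L'$, monotonicity gives
$$0\le\langle q-q',x+u-x'-u'\rangle=\langle q-q',x-x'\rangle-\langle q,u'\rangle-\langle q',u\rangle .$$
Change the signs of $(u,q)$ and $(u',q')$ independently. The four resulting values are nonnegative and sum to zero, so all of them vanish. Hence $\langle q,u'\rangle+\langle q',u\rangle=0$.

Lemma G.1 also places the midpoint of $(x+u,q)$ and $(x'+u',q')$ in $\Gamma$. This proves the first claim. For the second, take $L^*$ of maximal dimension. ∎

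For the last lemma, put
$$y^t=\nabla h(x^t),\qquad e^t=\hat g^t-F(x^{t+1}),\qquad\xi^t=\hat g^t-\mathbb E[\hat g^t\mid\text{past}],$$
$$\omega_s=\sum_{t\ge s}\eta_t\delta_t+\Big(\sum_{t\ge s}\eta_t^2/\delta_t^2\Big)^{1/2}.$$
Since $\beta>3/4$, $\omega_s\to0$ as $s+t_0\to\infty$. The constants $C$ depend only on $\mathcal X$, the sampling balls, $h$, $\beta$, and bounds on the costs, the noise, $\|F\|$ and the Lipschitz constant of $F$.

**Lemma G.5.**

(i) We have $y^{t+1}=y^t-\eta_t(w^t+e^t)$ with $(x^{t+1},w^t)\in\Gamma$. Moreover,
$$\|e^t\|,\ \|\xi^t\|\le C/\delta_t,\qquad\|x^{t+1}-x^t\|\le C\eta_t/\delta_t,\qquad\|e^t-\xi^t\|\le C\delta_t .$$

(ii) If $u^t$ is determined before round $t$ and $\|u^t\|\le1$, then
$$\mathbb E\sup_{t\ge s}\Big|\sum_{k=s}^t\eta_k\langle e^k,u^k\rangle\Big|\le C\omega_s .$$

(iii) For $z\in\mathcal X$,
$$D_h(z,x^{t+1})=D_h(z,x^t)-\eta_t\langle w^t,x^{t+1}-z\rangle+\mathrm{err}_t(z).$$
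The quantity $\mathrm{Err}_s=\sup_{z\in\mathcal X}\sup_{s\le t\le t'}\big|\sum_{k=t}^{t'}\mathrm{err}_k(z)\big|$ satisfies $\mathbb E\,\mathrm{Err}_s\le C\omega_s$ and tends to $0$ almost surely.

*Proof.* (i) The optimality condition of the update is $y^{t+1}=y^t-\eta_t(\hat g^t+\nu^t)$ with $\nu^t\in N(x^{t+1})$. Put $w^t=F(x^{t+1})+\nu^t$. Pairing the optimality condition with $x^{t+1}-x^t$ gives
$$\mu\|x^{t+1}-x^t\|\le\eta_t\|\hat g^t\|\le C\eta_t/\delta_t .$$

Condition on the past and $\hat x^t_{-i}$. By the divergence theorem, the mean of $\hat g_i^t$ is the average of $F_i(\cdot,\hat x^t_{-i})$ over the ball of radius $r_i\delta_t$ centered at $(1-\delta_t)x_i^t+\delta_to_i$. Since $F$ is Lipschitz,
$$\|e^t-\xi^t\|\le C(\delta_t+\eta_t/\delta_t)\le C\delta_t .$$

(ii) Apply Doob's $L^2$ inequality to the terms containing $\xi^k$, and bound the rest by (i).

(iii) The three-point identity gives the formula with
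$$\mathrm{err}_t(z)=-D_h(x^{t+1},x^t)-\eta_t\langle e^t,x^{t+1}-z\rangle=\eta_t\langle e^t,z-x^t\rangle+O(\eta_t^2/\delta_t^2).$$
Apply (ii) to a constant multiple of $x^t$ and to each coordinate vector. This bounds $\mathbb E\,\mathrm{Err}_s$. Almost sure convergence follows because $\mathrm{Err}_s$ is nonincreasing in $s$. ∎
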